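# The Price of Rank Constraints in Separable Semidefinite Programs for Optimal Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a multiuser downlink designed from channel covariance matrices, with a signal-to-interference-noise ratio (SINR) target for each user and $k$ positive semidefinite soft-shaping constraints. Its semidefinite program (SDP) relaxation can be attained with $r$ beams per user when $k$ is below about $r^2$. In this paper, we determine what is lost beyond that threshold. Let $\Gamma$ be the worst-case factor, over all numbers of users and antennas, by which the power and the soft-shaping limits of the relaxation must be exceeded when $r$ beams are used and all SINR targets are kept. For all $r\ge1$ and $k\ge C_0r^2$, with $C_0$ an absolute constant, we prove that**

$$\log\Gamma=\Theta\left(\sqrt{\frac{\log(k/r^2)\,\log k}{r\log 2r}}\right).$$

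**Hence, for large $k$, order $\log^2k/\log\log k$ beams per user are necessary and sufficient for a factor of two. With one beam and no individual shaping constraints, the loss is polynomial, between $k^{1/4}/2$ and $2k^{4/5}$, whereas it is logarithmic for a single user. The upper bounds come from new rank reduction procedures. Under the exponential time hypothesis, the best one-beam design cannot be approximated in polynomial time within $k^{c/\log\log k}$, for some $c>0$.**

***Index Terms*—Approximation bound, downlink beamforming, rank reduction procedure, semidefinite program (SDP) relaxation, soft-shaping interference constraints.**

## I. Introduction

Downlink beamforming under SINR constraints is a nonconvex problem whose SDP relaxation is exact [2]. Practical designs also limit per-antenna powers, per-base-station powers and the interference received by other systems. Huang and Palomar [1] called such limits soft-shaping constraints. Sharpening a bound of Pataki [3], they showed that with $L$ users and $k$ such constraints some optimal solution satisfies $\sum_l\operatorname{rank}^2(X_l)\le L+k$. Thus $r$ beams per user suffice if $k\le r^2+2r-1$. One beam accommodates two constraints, and the eight-beam scheme of [4] accommodates 79. The scheme of [5] attains the relaxation for arbitrary shaping constraints, but does not restrict the rank. For recent exactness conditions, see [6].

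Past this threshold, the designer needs to know how much a given rank costs. For one user, the loss is $O(\log k)$ with one beam [7], and $O(\epsilon^{-2}\log k)$ beams give a factor $1+\epsilon$ [8]. These arguments fail for several users, since each SINR constraint is then indefinite. With two or more general indefinite constraints, no finite ratio exists [9]. Guarantees for max-min formulations [10], [11], like a blockwise use of [8], allow the SINRs to decrease. We are not aware of earlier matching bounds for designs that keep the SINR targets.

In this paper, we obtain such bounds. The three main contributions are i) the order of the logarithm of the loss, for every rank $r$ and every $k\ge C_0r^2$; ii) rank reduction procedures that attain it, together with a sublinear guarantee for one beam in the absence of individual shaping constraints; and iii) instances showing that interference compounds the loss from user to user, which also yield hardness of approximation.

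The procedures keep the SINR equations of the high-rank users exact and leave the other users to power control. Several tools are borrowed. Projecting a Gaussian vector onto a symmetric convex body is Rothvoss's method [12] for partial coloring [13], [14], and Bansal [15] combined iterated rounding with concentration. The link between the divergence of a projection and face dimension appears in [16]. Losses that accumulate along a tree are familiar from network design [17].

Section II gives the model and the results. Sections III and IV develop the procedures, Section V constructs the worst-case instances, and Section VI concludes.

*Notation:* $\mathcal H^n$ is the real space of $n\times n$ Hermitian matrices, and $A\bullet B=\operatorname{tr}(AB)$. For tuples, $\langle A,B\rangle=\sum_lA_l\bullet B_l$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Euclidean projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

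## II. Motivation and Contribution: Downlink Beamforming With Few Beams

### A. System Model

We use the model of [1]. User $l\in\{1,\dots,L\}$ has a transmit covariance $X_l\in\mathcal H^K$, $X_l\succeq0$, whose rank is its number of beams. Let $R_{ml}\succeq0$ be the covariance of the channel from the base station of user $l$ to user $m$. With target $\rho_m>0$ and noise power $\sigma_m^2>0$, the SINR constraints are

$$s_m(X):=R_{mm}\bullet X_m-\rho_m\sum_{l\ne m}R_{ml}\bullet X_l\ \ge\ \rho_m\sigma_m^2,\quad m=1,\dots,L.\tag{1}$$

Each user may also have two individual shaping constraints

$$B_l\bullet X_l\trianglerighteq0,\qquad D_l\bullet X_l\trianglerighteq0,\tag{2}$$

where $B_l,D_l$ are Hermitian and each $\trianglerighteq$ is $=$ or $\ge$. We call $X=(X_1,\dots,X_L)$ *admissible* if its blocks are positive semidefinite and satisfy (1) and (2). By (1), no block of an admissible $X$ is zero. The *costs* are

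$$c_0(X)=\sum_l\operatorname{tr}X_l,\qquad c_i(X)=\sum_lS_{il}\bullet X_l,\quad S_{il}\succeq0,\quad i=1,\dots,k.$$

The relaxation (SDR) minimizes $c_0$ over admissible $X$ subject to the soft-shaping constraints $c_i(X)\le\tau_i$, $i\geq1$. The optimal beamforming problem (OBP) also requires every block to have rank one.

### B. Loss of a Rank-Constrained Design

Let $\Gamma_r(k)$ be the least $\Gamma$ with the following property. For every instance with $k$ soft-shaping constraints, and every admissible $X$, there is an admissible $\hat X$ with

$$\operatorname{rank}\hat X_l\le r\ \ \forall l,\qquad c_i(\hat X)\le\Gamma c_i(X),\quad i=0,\dots,k.\tag{3}$$

Both $L$ and $K$ are unrestricted. Let $\Gamma_r^\circ(k)\le\Gamma_r(k)$ be the same quantity for instances without (2).

The limits $\tau_i$ have to be relaxed, because (SDR) can be feasible when no low-rank design is. One may read $\Gamma$ as a noise margin. If $X$ solves (SDR), then $\hat X/\Gamma$ respects all the limits and meets all the targets at noise powers $\sigma_m^2/\Gamma$.

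### C. Main Results

*Theorem 2.1:* There are absolute constants $c,C,C_0>0$ such that, for all integers $r\ge1$ and $k\ge C_0r^2$,

$$e^{c\Lambda}\le\Gamma_r^\circ(k)\le\Gamma_r(k)\le e^{C\Lambda},\qquad\text{where }\ \Lambda=\sqrt{\frac{\log(k/r^2)\,\log k}{r\log2r}}.$$

The upper bound is proved in Section III and the lower bound in Section V. When also $k\ge r^3$, the loss is $k^{\Theta(1/\sqrt{r\log2r})}$. No fixed number of beams therefore avoids a polynomial loss. On the other hand, far fewer than the $\sqrt k$ beams of [1] are nearly optimal.

*Corollary 2.2:* For $k$ above an absolute constant and $k^{-1/8}\le\epsilon\le1$, the least $r$ with $\Gamma_r(k)\le1+\epsilon$ is

$$\Theta\left(\frac{\log^2k}{\epsilon^2\log(\epsilon^{-1}\log k)}\right).$$

The same holds for $\Gamma_r^\circ$.

*Proof:* Put $y=\epsilon^{-1}\log k$ and $r^*=y^2/\log y$. For $r$ up to any fixed multiple of $r^*$ and large $k$, we have $r\le k^{1/3}$. Theorem 2.1 then applies, with $\frac13\log k\le\log(k/r^2)\le\log k$. For $r=\lceil ar^*\rceil$ with $a\ge1$, we have $\log2r\ge\log y$, so $\Lambda^2\le\epsilon^2/a$. For $r\le ar^*$ with $a\le1/2$, we have $\log2r\le2\log y$, so $\Lambda^2\ge\epsilon^2/(6a)$. Take $a$ large in the first case and small in the second. ■

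*Theorem 2.3:* For every $k\ge1$, we have $\frac12k^{1/4}\le\Gamma_1^\circ(k)\le2k^{4/5}$.

The next result shows that much of the one-beam loss persists if the benchmark is the true optimum of (OBP).

*Theorem 2.4:* For instances without (2), with $k$ part of the input, let $\omega$ be the infimum of the common limits $\tau_1=\dots=\tau_k$ for which (OBP) is feasible. It is NP-hard to approximate $\omega$ within any constant factor. If 3SAT on $n$ variables cannot be solved in time $2^{o(n)}$, then, for some $c>0$, no polynomial-time algorithm approximates $\omega$ within $k^{c/\log\log k}$.

## III. Rank-Constrained Solution With Exact SINR Constraints

### A. Rank Reduction Under Power Control

We first bound the number of users that need attention.

*Lemma 3.1:* For every admissible $X$, there are admissible $X'$ and $X''$ such that

- (a) $X'$ has the same costs as $X$ and at most $k+1$ blocks of rank above one;
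- (b) $X''$ has rank-one blocks, and $c_i(X'')\le(k+1)c_i(X)$ for all $i$.

*Proof:* See Appendix A. ■

Now fix an admissible $X$ and sets of users $\mathcal B\subseteq\mathcal A$, with $N=|\mathcal A|$. For $l\in\mathcal B$, write $X_l=V_lV_l^H$, where $V_l$ has $n_l=\operatorname{rank}X_l$ columns. Let $\mathcal H=\bigoplus_{l\in\mathcal B}\mathcal H^{n_l}$. The next lemma shows that only the $N$ SINR equations of $\mathcal A$ restrict how these blocks may move.

*Lemma 3.2:* There are an affine map $\Delta\mapsto X[\Delta]$ on $\mathcal H$, a subspace $\mathcal V\subseteq\mathcal H$ and $W_0,\dots,W_k\in\mathcal H$ with the following properties.

- (a) $X[\Delta]_l=V_l(I+\Delta_l)V_l^H$ for $l\in\mathcal B$, and $X[\Delta]_l=X_l$ for $l\in\mathcal A\setminus\mathcal B$. Every other block is a scalar multiple of $X_l$.
- (b) $c_i(X[\Delta])=c_i(X)(1+\langle W_i,\Delta\rangle)$, where $W_{il}\succeq0$ and $\sum_l\operatorname{tr}W_{il}\le1$.
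- (c) $\mathcal V$ is defined by $\operatorname{tr}\Delta_l=0$ for $l\in\mathcal B$, by $N$ further linear equations and, if (2) is present, by $2|\mathcal B|$ more.
- (d) If $\Delta\in\mathcal V$ and every $\Delta_l\succeq-I$, then $X[\Delta]$ is admissible.

*Proof:* See Appendix B. ■

### B. Randomized Rank Reduction Procedure

A block of rank $n$ has $n^2$ real degrees of freedom, while $\mathcal V$ has codimension at most $4N$. This surplus lets us reduce almost all ranks at once, with cost fluctuations of order $n^{-1/2}$.

*Lemma 3.3:* In the setting of Lemma 3.2, suppose that $3n/4<n_l\le n$ for all $l\in\mathcal B$, where $n\ge1$ is real. Let $\nu=180/\sqrt n$, $\theta>0$ and

$$\mathcal K=\{\Delta\in\mathcal V:\ \|\Delta_l\|\le1\ \ \forall l,\quad|\langle W_i,\Delta\rangle|\le\nu\theta\ \ \forall i\}.$$

Let $G$ be a standard Gaussian vector in $\mathcal H$, and put $\Delta=\Pi_{\mathcal K}(\nu G)$. Then

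- (a) $\mathbb E\,e^{\lambda\langle W_i,\Delta\rangle}\le e^{\lambda^2\nu^2/2}$ for all $i$ and all real $\lambda$;
- (b) the expected number of $l\in\mathcal B$ with $\operatorname{rank}(I+\Delta_l)>3n/4$ is at most $17000\,\big(N+(k+1)e^{-\theta^2/2}\big)/n^2$.

*Proof:* See Appendix C. ■

Put $r_0=34000$. For $r\ge r_0$ and $k\ge2r^2$, set

$$\theta^2=2\log\frac{16r_0(k+1)}{r^2},\qquad T=\left\lceil\frac{\log(8\min\{L,k+1\})}{\log r}\right\rceil,\qquad h_j=(4/3)^jr.$$

**Algorithm 1:** Rank-$r$ solution procedure

Input: an admissible $X$. Output: an admissible $\hat X$.

1. Replace $X$ by $X'$ of Lemma 3.1.
2. Perform the following *stage* $T$ times.
   - Set $\mathcal A=\{l:\operatorname{rank}X_l>r\}$, and keep it fixed during the stage.
   - For $j$ decreasing from the least $j\ge1$ with $h_j\ge K$ down to $1$, perform a *round*. Set $\mathcal B=\{l\in\mathcal A:h_{j-1}<\operatorname{rank}X_l\le h_j\}$. If $\mathcal B\neq\emptyset$, draw $\Delta$ as in Lemma 3.3 with $n=h_j$ and a fresh $G$, and replace $X$ by $X[\Delta]$.
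3. Return $\hat X=X$.

The procedure solves one linear program and $O(T\log K)$ SDP-representable projection problems. As in [1], we regard convex problems as being solved exactly.

*Theorem 3.4:* Let $r\ge r_0$ and $k\ge2r^2$. With probability at least $1/2$, the output of Algorithm 1 satisfies (3) with

$$\log\Gamma\le C\sqrt{T\log(k/r^2)/r}.$$

*Proof:* See Appendix D. ■

Since $T\le C\log k/\log2r$, this gives the upper bound of Theorem 2.1 for $r\ge r_0$. For $r<r_0$ and $k\ge2r^2$, we have $\log(k+1)\le C\Lambda$, so Lemma 3.1(b) suffices.

Observe that $T$ is bounded when $L$ is at most a fixed power of $r$. The extra logarithm in Corollary 2.2, compared with [8], is thus caused by the number of users.

## IV. Rank-One Solution

Algorithm 1 needs a large rank. For one beam, we use a deterministic step in place of the Gaussian one. In this section, there are no individual shaping constraints.

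**Algorithm 2:** Rank-one solution procedure

1. Keeping all $s_m$ and $c_i$ fixed, reduce the admissible input $X$ until $\sum_l\operatorname{rank}^2X_l\le L+k+1$. This is [1, Lemma 3.1] with a zero objective.
2. While $\mathcal A=\{l:\operatorname{rank}X_l\ge2\}$ is nonempty, do the following.
   - Apply Lemma 3.2 with $\mathcal B=\mathcal A$.
   - Find an extreme point $\Delta$ of $\{\Delta\in\mathcal V:\|\Delta_l\|\le1\ \forall l\}$.
   - Replace $X$ by whichever of $X[\Delta]$ and $X[-\Delta]$ has the smaller potential
   $$\Phi=\sum_{l:\ \operatorname{rank}X_l\ge2}(\operatorname{rank}^2X_l-2).$$

*Lemma 4.1:* Each iteration of Step 2 multiplies $\Phi$ by at most $5/12$.

*Proof:* See Appendix E. ■

*Proof of the upper bound in Theorem 2.3:* After Step 1, we have $\Phi\le k+1$. By Lemma 3.2(b), an iteration at most doubles each cost. Suppose that there are $t\ge1$ iterations. Since $\Phi\ge2$ before the last one, $(12/5)^{t-1}\le(k+1)/2\le k$. As $2^5<(12/5)^4$, we get $2^t\le2k^{4/5}$. ■

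## V. Worst-Case Instances

### A. Cascading a Single-User Loss

Given $K\times K$ matrices $A,E_1,\dots,E_b\succeq0$ with $A\ne0$, define

$$g_r=\inf\Big\{\max_jE_j\bullet P:\ P\succeq0,\ \operatorname{rank}P\le r,\ A\bullet P=1\Big\}.$$

The *cascade of depth $d$* is the following instance.

- The users are the words $v$ over $\{1,\dots,b\}$ of length $|v|<d$. Each has its own base station and target $\rho_v=1$.
- $R_{vv}=A$ and $R_{vj,v}=E_j$. All other channels vanish.
- The noise power is $1$ for the empty word and $\eta>0$ for every other user.
- Each word $vj$ of length $d$ carries the soft-shaping cost $E_j\bullet X_v$. There are $b^d$ of these.

*Lemma 5.1:*

- (a) Every admissible $X$ with ranks at most $r$ has a soft-shaping cost of at least $g_r^d$.
- (b) Suppose that $P\succeq0$, $A\bullet P=1$ and $\max_jE_j\bullet P\le\gamma$, with $\gamma\ge1$. Then $X_v=\gamma^{|v|}(1+|v|\eta)P$ is admissible, and its soft-shaping costs are at most $\gamma^d(1+d\eta)$.

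*Proof:* For (a), the empty word has $A\bullet X_v\ge1$. If $A\bullet X_v\ge g_r^{|v|}$, then $E_j\bullet X_v\ge g_r^{|v|+1}$ for some $j$. If $vj$ is a user, (1) gives $A\bullet X_{vj}\ge E_j\bullet X_v$, and we continue by induction. For (b), note that $A\bullet X_{vj}-E_j\bullet X_v\ge\gamma^{|v|+1}\eta\ge\eta$. ■

Suppose that (b) applies with $\gamma=1$. Letting $\eta\to0$ and padding with zero constraints gives

$$\Gamma_r^\circ(k)\ge g_r^d\quad\text{whenever }b^d\le k.\tag{4}$$

### B. Lower Bounds

*Lemma 5.2:* There is an absolute constant $C_1\ge2$ with the following property. For $r\ge1$ and $0<\epsilon\le1/4$, there are unit vectors $a_1,\dots,a_b\in\mathbb C^{2r}$, with $2\le b\le C_1r^2e^{5\epsilon^2r}$, such that every $P\succeq0$ of rank at most $r$ satisfies

$$\max_j\,2r\,a_j^HPa_j\ge(1+\epsilon)\operatorname{tr}P.$$

*Proof:* See Appendix F. ■

*Proof of the lower bound in Theorem 2.1:* Take $C_0=C_1^2$, and put

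$$x=\log(k/r^2),\qquad\epsilon^2=\frac{\min\{x,\log2r\}}{16r}\le\frac1{16}.$$

Use $A=I$, $E_j=2ra_ja_j^H$ and $P=I/(2r)$, so that $\gamma=1$ and $g_r\ge1+\epsilon$. Since $C_1\le e^{x/2}$, we have $b\le r^2e^x=k$. Also $b\le C_1(2r)^3$. Hence $d=\lfloor\log k/\log b\rfloor\ge c\log k/\log2r$, and (4) gives

$$\log\Gamma_r^\circ(k)\ge c\,\frac{\log k}{\log2r}\sqrt{\frac{\min\{x,\log2r\}}r}=c\Lambda\sqrt{\frac{\log k}{\max\{x,\log2r\}}}\ge c\Lambda.\qquad■$$

*Proof of the lower bound in Theorem 2.3:* Let $K=2$, $A=I$ and $P=I/2$. Take the six rank-one matrices $I\pm Q_a$ as the $E_j$, where $Q_1,Q_2,Q_3$ are the Pauli matrices and $Q_3$ is the diagonal one. A rank-one positive semidefinite matrix of unit trace equals $(I+\sum_au_aQ_a)/2$ for a unit vector $u\in\mathbb R^3$. Thus $g_1=1+1/\sqrt3>6^{1/4}$, and (4) gives $\Gamma_1^\circ(k)\ge(k/6)^{1/4}\ge k^{1/4}/2$. ■

*Example 1 (individual shaping constraints):* Take $A=I$ and $E_{1,2}=I\pm Q_3$, and impose $Q_1\bullet X_v=Q_2\bullet X_v=0$. The matrix $P=I/2$ is still allowed, but a rank-one block now has a single nonzero entry. The proof of Lemma 5.1 applies with $g_1=2$. With Lemma 3.1(b), this gives $k\le\Gamma_1(k)\le k+1$ when $k$ is a power of two. So the upper bound of Theorem 2.3 cannot be extended to instances with (2).

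*Example 2 (one base station):* The lower bounds on $\Gamma_r^\circ$ also hold for a single base station, if large SINR targets are allowed. Give the station one group of $K$ antennas for each user of a cascade with $A=I$. For all $l$, let $R_{ul}=R_u$, where $R_u$ is $I$ on group $u$, is $E_j/\rho$ on group $v$ if $u=vj$, and is zero elsewhere. Use the common target $\rho$, and divide the noise powers by $\rho$. The cost of a word $vj$ of length $d$ applies $E_j$ to group $v$ of every user's covariance. Placing each $X_v$ on its own group preserves Lemma 5.1(b).

For (a), let $X_u^{(v)}$ be the diagonal block of $X_u$ on group $v$. Put $p_v=\operatorname{tr}X_v^{(v)}$ and $q_v=R_v\bullet X_v$. Choose $\rho$ so that $\delta=2\max_j\|E_j\|/\rho^2\le g_r/2$. At the root, $q_v=p_v\ge1$. Suppose that $q_v\le2p_v$, and choose $u=vj$ with $E_j\bullet X_v^{(v)}\ge g_rp_v$. If $u$ is a user, (1) gives $q_u\ge g_rp_v$ and $q_v\ge\rho\operatorname{tr}X_u^{(v)}$. Hence $q_u-p_u\le\delta p_v$, so $p_u\ge(g_r-\delta)p_v$ and $q_u\le2p_u$. By induction, some cost is at least $(g_r-\delta)^d$. Now let $\rho\to\infty$.

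### C. Hardness of Approximation

*Proof of Theorem 2.4:* By [18, Th. 1.3], there is $\beta>1$ such that it is NP-hard to approximate

$$\mu=\max\{z^HAz:\ z\in\mathbb C^b,\ |z_j|\le1\ \forall j\}$$

within the factor $\beta$, for $A\succeq0$. Scale $A\ne0$ so that $\mu\le1$, and let $E_j$ be the projection onto coordinate $j$. Then $g_1=1/\mu\ge1$. Apply Lemma 5.1 with $\eta=1/d$ and an optimal rank-one $P$. It gives $g_1^d\le\omega\le2g_1^d$. An $\alpha$-approximation of $\omega$ therefore yields a $(2\alpha)^{1/d}$-approximation of $\mu$. For constant $\alpha$, a constant $d$ proves the first claim.

For the second, start from a formula on $n$ variables, so that $2\le b\le n^\kappa$ for an absolute constant $\kappa$. Take $d=\lceil\sqrt n\rceil$. The cascade has size $2^{O(\sqrt n\log n)}$, and $k=b^d$ satisfies $\log\log k\ge\frac13\log n$ for large $n$. For $\alpha=k^{c/\log\log k}$, we get $(2\alpha)^{1/d}\le2^{1/d}e^{3c\kappa}$. This is below $\beta$ for small $c$ and large $n$, so 3SAT would be solved in time $2^{o(n)}$. ■

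## VI. Conclusion

For $k\ge C_0r^2$, we have determined the logarithm of the worst-case loss of $r$-beam downlink transmission up to absolute constant factors. Interference makes the loss polynomial in $k$ at every fixed rank. A polylogarithmic rank brings it arbitrarily close to one, for any number of users.

The constants are large and have not been optimized. In particular, Algorithm 1 establishes the asymptotic law and is not proposed for small arrays. The exact one-beam exponent, which lies between $1/4$ and $4/5$ without individual shaping constraints, remains open.

## Appendix

### A. Proof of Lemma 3.1

By the rank-one decomposition theorem [19, Th. 2.1], we can write $X_l=\sum_av_{la}v_{la}^H$, with $\operatorname{rank}X_l$ terms, such that

$$v_{la}^HB_lv_{la}=\frac{B_l\bullet X_l}{\operatorname{rank}X_l},\qquad v_{la}^HD_lv_{la}=\frac{D_l\bullet X_l}{\operatorname{rank}X_l}.$$

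Every tuple $Y_l=\sum_ax_{la}v_{la}v_{la}^H$ with $x\ge0$ then satisfies (2). Let $\mathcal Q$ be the polyhedron of all $x\ge0$ with $s_m(Y)=s_m(X)$ for every $m$. It contains the all-ones vector. Each of its points is admissible, and so has a positive coordinate for every user.

Add the $k+1$ equations $c_i(Y)=c_i(X)$. A vertex of the resulting polyhedron has at most $L+k+1$ positive coordinates, which proves (a).

For (b), minimize $\sum_ic_i(Y)/c_i(X)$ over $\mathcal Q$, summing over the $i$ with $c_i(X)>0$. The other costs vanish on $\mathcal Q$. An optimal vertex has value at most $k+1$ and at most $L$ positive coordinates, hence exactly one for each user. ■

### B. Proof of Lemma 3.2

For $l\in\mathcal A$, let $Y_l=X[\Delta]_l$ be as in (a). For $m\notin\mathcal A$, put $X[\Delta]_m=\pi_mX_m$, and require that $s_m(X[\Delta])=s_m(X)$. These requirements read

$$(M\pi)_m=s_m(X)+\rho_m\sum_{l\in\mathcal A}R_{ml}\bullet Y_l,\quad m\notin\mathcal A,\tag{5}$$

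where $M_{mm}=R_{mm}\bullet X_m$ and $M_{mm'}=-\rho_mR_{mm'}\bullet X_{m'}\le0$ for $m'\ne m$.

At $\Delta=0$, the all-ones vector solves (5), and the right side is positive. Thus $M$ has positive row sums. By the Neumann series, $M^{-1}$ exists, is entrywise nonnegative and has a positive diagonal. Each $\pi_m$ is therefore a positive constant plus $\sum_{l\in\mathcal A}F_{ml}\bullet Y_l$, with $F_{ml}\succeq0$. It follows that

$$c_i(X[\Delta])=\gamma_i+\sum_{l\in\mathcal B}\tilde W_{il}\bullet(I+\Delta_l),\qquad\gamma_i\ge0,\quad\tilde W_{il}\succeq0.$$

Since $X[0]=X$, part (b) holds with $W_i=\tilde W_i/c_i(X)$. If $c_i(X)=0$, take $W_i=0$.

Define $\mathcal V$ by the trace equations, by $s_m(X[\Delta])=s_m(X)$ for $m\in\mathcal A$, and by

$$V_l^HB_lV_l\bullet\Delta_l=V_l^HD_lV_l\bullet\Delta_l=0,\quad l\in\mathcal B.$$

These equations are linear and homogeneous in $\Delta$, which gives (c). Under the hypothesis of (d), every $Y_l\succeq0$, every $\pi_m>0$, and all $s_m$ are unchanged. The constraints (2) keep their values in $\mathcal A$ and are multiplied by $\pi_m$ elsewhere. ■

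### C. Proof of Lemma 3.3

We use two facts about a standard Gaussian vector $g$. If $\varphi$ is real-valued and $\nu$-Lipschitz, then $\mathbb Ee^{\lambda(\varphi(g)-\mathbb E\varphi(g))}\le e^{\lambda^2\nu^2/2}$ [20, Th. 5.5]. If $f$ is a Lipschitz vector field, the second-order Stein formula [21] states that

$$\mathbb E\big(\langle g,f(g)\rangle-\operatorname{div}f(g)\big)^2=\mathbb E\|f(g)\|_2^2+\mathbb E\operatorname{tr}\big((\nabla f(g))^2\big).\tag{6}$$

*Part (a).* Since $\mathcal K=-\mathcal K$, the projection is odd, and $\mathbb E\Delta=0$. The projection is 1-Lipschitz, and $\|W_i\|_F\le\sum_l\operatorname{tr}W_{il}\le1$. So $\langle W_i,\Delta\rangle$ is a $\nu$-Lipschitz function of $G$, and (a) follows.

Call $i$ *tight* if $|\langle W_i,\Delta\rangle|=\nu\theta$, and let $m'$ be the number of tight indices. By (a) and the Chernoff bound,

$$\mathbb Em'\le2(k+1)e^{-\theta^2/2}.\tag{7}$$

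*Part (b).* Let $U_l$ be the span of the eigenvectors of $\Delta_l$ with eigenvalues in $(-1,1)$, and let $u_l=\dim U_l$. Since $\operatorname{tr}\Delta_l=0$, the multiplicities of $+1$ and $-1$ differ by at most $u_l$. The multiplicity of $-1$ is therefore at least $n_l/2-u_l$. If $u_l\le n_l/4$, then $\operatorname{rank}(I+\Delta_l)\le3n_l/4\le 3n/4$. Hence every block counted in (b) has

$$u_l^2>(3n/16)^2>n^2/30.\tag{8}$$

Let $\mathcal U$ consist of the $Z\in\mathcal H$ with $\operatorname{range}Z_l\subseteq U_l$ for all $l$. Let $\mathcal F$ consist of the $Z\in\mathcal U\cap\mathcal V$ that are orthogonal to every tight $W_i$. Then $\dim\mathcal U-\dim\mathcal F\le4N+m'$.

For $Z\in\mathcal F$ and small $|t|$, the point $\Delta+tZ$ lies in $\mathcal K$. The residual $\nu G-\Delta$ is therefore orthogonal to $Z$. For every $\Delta'\in\mathcal K$,

$$\langle(\nu G+tZ)-(\Delta+tZ),\ \Delta'-(\Delta+tZ)\rangle=\langle\nu G-\Delta,\ \Delta'-\Delta\rangle\le0.$$

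Thus $\Pi_{\mathcal K}(\nu G+tZ)=\Delta+tZ$.

The map $\Pi_{\mathcal K}$ is the 1-Lipschitz gradient of a convex function. Almost surely it has a symmetric Jacobian $J$ at $\nu G$, with $0\preceq J\preceq I$. We have just shown that $J$ is the identity on $\mathcal F$, so $J\succeq\Pi_{\mathcal F}$.

Let a subscript $ll$ denote the diagonal block of an operator on $\mathcal H$, and put $\kappa_l=\operatorname{tr}(\Pi_{\mathcal U}-\Pi_{\mathcal F})_{ll}\ge0$. Then

$$u_l^2\le\kappa_l+\operatorname{tr}J_{ll},\qquad\sum_l\kappa_l\le4N+m'.\tag{9}$$

Condition on the blocks of $G$ other than $G_l$, and apply (6) to $f(G_l)=\Delta_l/\nu$. Its Jacobian is $J_{ll}$, and $\|f\|_F\le\sqrt n/\nu=n/180$. For $\xi_l=\operatorname{tr}J_{ll}-G_l\bullet f$, we obtain $\mathbb E\xi_l^2\le2n^2$. Moreover, (9) gives

$$u_l^2\le\kappa_l+\xi_l+n\|G_l\|_F/180.$$

So (8) forces at least one of three events.

1. $\kappa_l>n^2/90$. By (9), this holds for at most $90(4N+m')/n^2$ blocks.
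2. $\xi_l>n^2/90$. By Chebyshev's inequality, this has probability at most $16200/n^2$.
3. $\|G_l\|_F>2n$. Since $\|G_l\|_F^2$ is chi-square with $n_l^2\le n^2$ degrees of freedom, Chebyshev's inequality bounds the probability by $1/n^2$.

Sum over the at most $N$ blocks and use (7). ■

### D. Proof of Theorem 3.4

Every iterate is admissible, by Lemma 3.2(d).

*Ranks.* Let $N_t$ be the number of blocks of rank above $r$ after $t$ stages. Lemma 3.1 gives $N_0\le\min\{L,k+1\}$. Blocks outside $\mathcal A$ keep their ranks.

A block of $\mathcal A$ that has rank at most $h_j$ before round $j$ has rank at most $h_{j-1}$ after it, unless it is counted in Lemma 3.3(b). A block that is never counted thus ends the stage with rank at most $h_0=r$. Since $\sum_{j\ge1}h_j^{-2}\le2/r^2$,

$$\mathbb EN_{t+1}\le\frac{r_0}{r^2}\Big(\mathbb EN_t+(k+1)e^{-\theta^2/2}\Big)\le\frac{\mathbb EN_t}r+\frac1{16}.$$

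Hence $\mathbb EN_T\le1/8+1/8$, and $N_T=0$ with probability at least $3/4$.

*Costs.* A zero cost stays zero. Any other cost is multiplied in each round by $1+\langle W_i,\Delta\rangle$, which lies in $[0,e^{\langle W_i,\Delta\rangle}]$. Put $\nu_j=180/\sqrt{h_j}$. Then $\sum_j\nu_j\le C/\sqrt r$ and $\sum_j\nu_j^2\le C/r$.

Suppose first that $k\le r^3$. Then $T\le4$ and $\theta^2\le C\log(k/r^2)$. By the definition of $\mathcal K$,

$$\log\frac{c_i(\hat X)}{c_i(X)}\le T\theta\sum_j\nu_j\le C\sqrt{\frac{\log(k/r^2)}r}.$$

Suppose now that $k>r^3$, and put $v=T\sum_j\nu_j^2\le CT/r$. Apply Lemma 3.3(a) in each round, conditionally on the past. For $\lambda>0$, this gives

$$\mathbb E\big(c_i(\hat X)/c_i(X)\big)^\lambda\le e^{\lambda^2v/2}.$$

By Markov's inequality and a union bound, with probability at least $3/4$ all $k+1$ logarithmic ratios are at most $\sqrt{2v\log(4k+4)}$. As $\log k\le3\log(k/r^2)$ in this case, the theorem follows. ■

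### E. Proof of Lemma 4.1

Define $U_l$ and $u_l$ as in Appendix C, and write $(x)_+=\max\{x,0\}$. The tuples $Z$ with $\operatorname{range}Z_l\subseteq U_l$ and $\operatorname{tr}Z_l=0$ form a space of dimension $\sum_l(u_l^2-1)_+$. If this exceeded $N$, some nonzero such $Z$ would lie in $\mathcal V$, and $\Delta$ would not be extreme. Therefore

$$\sum_{l\in\mathcal A}\big[(u_l^2-1)_+-1\big]\le0.\tag{10}$$

Let $\phi(1)=0$, and $\phi(n)=n^2-2$ for $n\ge2$. Fix a block of rank $n\ge2$, and write $u=u_l$. Let $e$ be the absolute difference between the multiplicities of $+1$ and $-1$ in $\Delta_l$. The two candidate ranks are $(n+u\pm e)/2$. Let $\bar\phi$ be the average of $\phi$ at these two ranks. We claim that

$$\tfrac{12}5\,\bar\phi\le\phi(n)+2\big[(u^2-1)_+-1\big].\tag{11}$$

If $u=0$, then $e=0$ and $n$ is even. Inequality (11) reads $0\le0$ for $n=2$, and $\frac35n^2-\frac{24}5\le n^2-4$ for $n\ge4$.

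If $u\ge1$, the zero trace gives $e\le u-1$, and clearly $e\le n-u$. Both candidate ranks are at least two: they are at least $u$, and $u=1$ forces $e=0$ and $n\ge3$. So $\bar\phi=((n+u)^2+e^2)/4-2$, and (11) is equivalent to

$$Q:=2n^2-6nu+7u^2-3e^2\ge6.$$

- If $n\ge2u$, then $e\le u-1$ gives $Q\ge2(n-u)(n-2u)+6u-3$. This is at least $9$ for $u\ge2$, and at least $7$ for $u=1$, $n\ge3$.
- If $n<2u$, then $u\ge2$, and $e\le n-u$ gives $Q\ge(2u-n)(2u+n)\ge6$.

This proves (11). Sum it over $\mathcal A$ and use (10). The average of the two candidate potentials is then at most $5\Phi/12$. ■

### F. Proof of Lemma 5.2

Let $a$ be uniform on the unit sphere of $\mathbb C^{2r}$. Fix $P\succeq0$ of unit trace and rank at most $r$. By unitary invariance, take $P=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$.

The sum $\beta$ of the first $r$ squared moduli of $a$ has the $\mathrm{Beta}(r,r)$ law. Dividing those squared moduli by $\beta$ gives a vector $z$ that is uniform on the simplex and independent of $\beta$. We have

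$$2r\,a^HPa=2\beta\cdot r\lambda^Tz.$$

A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [22]. Hence $r\lambda^Tz\ge1$ with probability at least $1/e$. This is trivial if $r=1$ or all $\lambda_i$ are equal.

The density of $x=2\beta-1$ is proportional to $(1-x^2)^{r-1}$, whose integral over $[-1,1]$ is at most $3/\sqrt r$. On $[\epsilon,\epsilon+1/(4\sqrt r)]\subseteq[0,1/2]$, we have

$$(1-x^2)^{r-1}\ge e^{-2rx^2}\ge e^{-4\epsilon^2r-1/4}.$$

Thus $x\ge\epsilon$ with probability at least $e^{-4\epsilon^2r}/16$. Altogether,

$$\Pr\{2r\,a^HPa\ge1+\epsilon\}\ge q:=e^{-4\epsilon^2r}/44.\tag{12}$$

On the sphere, the events in (12) have the form $\{a:a^HQa\ge0\}$ with $Q\in\mathcal H^{2r}$. They are nonnegativity sets of functions in a real vector space of dimension $4r^2$, so their VC dimension is at most $4r^2$.

The $\varepsilon$-net theorem [23, Th. 10.2.4] states that, for a family of VC dimension at most $D\geq2$ and $q\le1/2$, some set of at most $C(D/q)\log(1/q)$ points meets every member of probability at least $q$. Here this bound is at most $C_1r^2e^{5\epsilon^2r}$. These points, with one repeated if necessary, are the required $a_j$. ■

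## References

[1] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, 2010.

[2] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*. CRC Press, 2001, ch. 18.

[3] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[4] K. L. Law, X. Wen, M. T. Vu, and M. Pesavento, "General rank multiuser downlink beamforming with shaping constraints using real-valued OSTBC," arXiv:1502.04488, 2015.

[5] F. Wang, C. Xu, Y. Huang, X. Wang, and X. Gao, "REEL-BF design: Achieving the SDP bound for downlink beamforming with arbitrary shaping constraints," arXiv:1602.08662, 2016.

[6] M. Kojima, S. Kim, and N. Arima, "Separable QCQPs and their exact SDP relaxations," arXiv:2604.02968, 2026.

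[7] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[8] A. M.-C. So, Y. Ye, and J. Zhang, "A unified theorem on SDP rank reduction," *Math. Oper. Res.*, vol. 33, 2008.

[9] S. He, Z.-Q. Luo, J. Nie, and S. Zhang, "Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization," *SIAM J. Optim.*, vol. 19, 2008.

[10] T.-H. Chang, Z.-Q. Luo, and C.-Y. Chi, "Approximation bounds for semidefinite relaxation of max-min-fair multicast transmit beamforming problem," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[11] S. Ji, S. X. Wu, A. M.-C. So, and W.-K. Ma, "Multi-group multicast beamforming in cognitive radio networks via rank-two transmit beamformed Alamouti space-time coding," in *Proc. ICASSP*, 2013.

[12] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, 2017.

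[13] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[14] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[15] N. Bansal, "On a generalization of iterated and randomized rounding," in *Proc. STOC*, 2019.

[16] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

[17] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang, "Integrality ratio for group Steiner trees and directed Steiner trees," *SIAM J. Comput.*, vol. 36, 2007.

[18] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory Comput.*, vol. 13, 2017; arXiv:1412.4413.

[19] Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," *Math. Oper. Res.*, vol. 32, 2007.

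[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[21] P. C. Bellec and C.-H. Zhang, "Second order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, vol. 49, 2021; Th. 2.1 of arXiv:1811.04121.

[22] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[23] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.
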